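\documentclass[oneside,11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb}
\DeclareMathOperator{\Liq}{Liq}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spn}{span}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\vp}{\varphi}
\newcommand{\hvp}{\hat\varphi}
\newcommand{\hc}{\hat c}
\newcommand{\hY}{\hat Y}
\newcommand{\hH}{\hat H}
\newcommand{\tS}{\tilde S}
\newcommand{\tU}{\tilde U}
\newcommand{\one}{\mathbf 1}
\newcommand{\Ko}{K^{\circ}}
\newcommand{\sU}{\mathcal U}
\newcommand{\sL}{\mathcal L}
\newcommand{\sO}{\mathcal O}
\newcommand{\sN}{\mathcal N}
\newcommand{\sR}{\mathcal R}
\newcommand{\sF}{\mathcal F}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
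\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[When is the shadow market unique and complete?]{When is the shadow market unique and complete? Optimal investment and consumption with transaction costs on several stocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the Davis--Norman problem with power or logarithmic utility and any number of Black--Scholes stocks with nonsingular covariance. Short sales and borrowing are allowed, and the value is assumed finite. A shadow price then exists. We prove that its $j$th component is unique unless the drift of stock $j$ lies in a countable set determined by the other parameters. For almost every drift vector, the shadow price is therefore unique and the value function is $C^1$ on the whole open solvency cone. We also prove that the volatility matrix of a shadow price is invertible at almost every time at which none of the investor's accounts is empty. Completeness of the shadow market follows for two stocks, arbitrary spreads and almost every drift; for any number of stocks, nonzero Merton weights and small spreads; and for an explicit family of markets of any dimension with arbitrary spreads. With three or more stocks, completeness is left open when accounts stay empty for a positive amount of time. In all cases the value is an infimum over complete frictionless markets.
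\end{abstract}

\maketitle

\section{Introduction}

Proportional transaction costs turn Merton's problem \cite{Mer71} into a singular control problem. A \emph{shadow price} undoes this complication. It is a frictionless price, lying between the bid and the ask, at which the investor does no better than in the market with costs. With one Black--Scholes stock the resulting frictionless market is complete, so the martingale method applies to it. We ask how much of this picture survives with many stocks. Do the preferences and the endowment of the investor determine a single shadow market, and is that market complete?

\subsection{Existing work}
The problem with one stock was solved by Davis and Norman \cite{DN90} and Shreve and Soner \cite{SS94}. Shadow prices for it were constructed by Kallsen and Muhle-Karbe \cite{KM10}, Herczegh and Prokaj \cite{HP15}, and Choi, S\^irbu and \v Zitkovi\'c \cite{CSZ13}. The last paper is our starting point. Its authors search for the least favorable among the complete markets inside the spread, and they find it whenever the value is finite. In their Subsection 3.2 they interpret this search as a game and express the belief that the approach extends to several assets. Models with one costly stock and further liquid ones are solved in \cite{Cho20,HTZ19}. All of these papers reduce the problem to an ordinary differential equation.

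With several costly stocks no such reduction is known. Chen and Dai \cite{CD13} study the trading regions and the differentiability of the value function away from the coordinate hyperplanes. Chen and Qian \cite{CQ26} prove $C^{2,\alpha}$ regularity for uniformly elliptic problems with constant gradient constraints. The closest work is that of Jeon, Kim and Oh \cite{JKO26} on two stocks. They prove existence and uniqueness of the optimal plan. Under the hypothesis that all three normalized accounts stay bounded away from zero, they construct a shadow price and obtain fine regularity results. They verify this hypothesis, for all spreads, in a family of symmetric markets. Their main theorems address neither uniqueness of the shadow price nor completeness.

On a finite horizon, general existence theorems for shadow prices cover many assets when short sales are prohibited \cite{BCKM13}, and one continuous stock when they are not \cite{CSY17,CPSY18}. Whether endogenous prices form a complete market is a familiar question in equilibrium theory \cite{AR08,HMT12}. There, analyticity is used to propagate a nondegeneracy assumption on exogenous payoffs. A shadow price has no exogenous payoff, and it is not analytic across the free boundary.

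\subsection{Our contributions}
We allow any number of stocks with nonsingular covariance, any positive proportional costs, and any power or logarithmic utility. We assume that the value is finite. As groundwork, we show that a shadow price exists and that the value is the infimum over the complete markets inside the spread (Theorem \ref{thm:exist}). The main results are of two kinds.

\medskip
\noindent\emph{Uniqueness.}
The shadow price of a stock can be non-unique only if there is an initial position from which that stock is never held. However wide the spreads are, this happens for at most countably many values of its drift, the other parameters being fixed (Theorem \ref{thm:unique}). So for almost every drift vector there is exactly one shadow price for each initial position. For the same drifts the value function is $C^1$ even on the coordinate hyperplanes, where the Hamilton--Jacobi--Bellman equation degenerates. Exceptional drifts do occur.

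\medskip
\noindent\emph{Completeness.}
The shadow volatility matrix is invertible at almost every time at which no account is empty (Theorem \ref{thm:complete}). This needs no condition on the size of the spreads. The reason is geometric: a degenerate shadow market would fill part of the no-trade region with straight segments, and smooth fit would fail at their ends. For non-exceptional drifts, a second argument covers the times at which at most two accounts are nonempty. This settles the case of two stocks for almost every drift and all spreads. In any dimension, we obtain completeness for small spreads when the Merton weights are nonzero, and for all spreads in an explicit family of markets with uncorrelated stocks (Corollary \ref{cor:main}). In these cases the minimum over complete markets sought in \cite{CSZ13} is attained, and attained only once.

We do not prove completeness in full generality for three or more stocks. Remark \ref{rem:open} describes the remaining case.

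\subsection{The organization of the paper}
Section 2 contains the model and the results, and Section 3 explains the ideas informally. Existence, uniqueness and completeness are proved in Sections 4, 5 and 6, respectively.

\section{The Problem and the Main Results}

\subsection{The Market}
Let $B$ be the canonical $d$-dimensional Brownian motion with its augmented filtration $(\sF_t)$. We write $\E_t$ for the conditional expectation given $\sF_t$. There is a bank account $S^0\equiv1$, and there are $d$ stocks with
\[
dS^i_t=S^i_t(\mu_i\,dt+\sigma_i\cdot dB_t),\qquad S^i_0=1 .
\]
The vectors $\sigma_1,\dots,\sigma_d\in\R^d$ are linearly independent, and $\sigma$ is the matrix with these rows. We set $\mu_0=0$ and $\sigma_0=0$. Stock $i$ is bought at $a_iS^i$ and sold at $b_iS^i$, where $0<b_i<1<a_i$.

Vectors in $\R^{d+1}$ are indexed by $0,\dots,d$. The standard basis is $e_0,\dots,e_d$, and $\one=\sum_ie_i$. A product of two vectors written without a dot is taken componentwise.

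\subsection{Solvency and Admissible Strategies}
A \textbf{position} $y\in\R^{d+1}$ lists the amounts held in the $d+1$ \textbf{accounts}. Its liquidation value is
\[
\Liq(y)=y_0+\sum_{i\ge1}(b_iy_i^+-a_iy_i^-).
\]
The solvency cone is $K=\{\Liq\ge0\}$, and $\Ko$ is its interior. The cone $-K$ is generated by the set of elementary trades $\sR=\{e_i-a_ie_0,\ b_ie_0-e_i:i\ge1\}$. The dual cone is $K^*=\{q:b_iq_0\le q_i\le a_iq_0\text{ for all }i\ge1\}$.

A \textbf{plan} from $y\in K$ consists of a progressive, locally integrable consumption rate $c\ge0$ and adapted, right-continuous, nondecreasing processes $L^{i,\pm}$ with $L^{i,\pm}_{0-}=0$. Its holdings are
\[
\vp^i=y_i+L^{i,+}-L^{i,-}\quad(i\ge1),\qquad
\vp^0_t=y_0-\int_0^tc_s\,ds+\sum_{i\ge1}\int_{[0,t]}S^i\,(b_i\,dL^{i,-}-a_i\,dL^{i,+}).
\]
We require that the position $Y=\vp S$ stay in $K$.

\subsection{Utility functions}
Fix $\delta>0$ and $p<1$, and put $\gamma=1-p$. Let $U(c)=c^p/p$, or $U(c)=\log c$ if $p=0$, and let $\tU(z)=\sup_{c>0}(U(c)-cz)$. The value function is
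\[
v(y)=\sup\sU(c),\qquad \sU(c)=\E\int_0^\infty e^{-\delta t}U(c_t)\,dt .
\]
The supremum runs over the plans from $y$, and $\sU(c)=-\infty$ if the negative part is not integrable. The problem is \textbf{well posed} if $v(e_0)<\infty$. This is automatic for $p\le0$. For $p>0$ we do not assume that the frictionless problem is well posed. Subscripts on $v$ denote partial derivatives.

\subsection{Consistent prices and shadow markets}
Every semimartingale $X$ in our filtration is the sum of a process of finite variation and an integral $\int\beta\,dB$. We write $\vol(X)=\beta$. Statements about \emph{almost every time} refer to the measure $dt\otimes d\PP$.

A \textbf{consistent price} is a continuous semimartingale $\tS$ with $\tS^0=1$ and $b_iS^i\le\tS^i\le a_iS^i$ for $i\ge1$. Given $y\in\Ko$, let $u(\tS)$ be the supremum of $\sU(c)$ over those $c$ for which there is an $\tS$-integrable $\vartheta$ with
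\[
y\cdot\tS_0+\int_0^t\vartheta\cdot d\tS-\int_0^tc_s\,ds\ge0\quad\text{for all }t .
\]
Every plan can be carried out at the prices $\tS$, possibly with cash to spare. Hence $u(\tS)\ge v(y)$.

\begin{definition}
A consistent price $\tS$ is a \textbf{shadow price} for $y$ if $u(\tS)=v(y)$. It is \textbf{complete} if its volatility matrix, the $d\times d$ matrix with rows $\vol(\log\tS^i)$, $i\ge1$, is invertible at almost every time.
\end{definition}

In a complete market every stochastic integral with respect to $B$ is the martingale part of a stochastic integral with respect to $\tS$. When a martingale density exists, this is the usual replication property.

\subsection{The main results}
The first theorem provides the objects that the other two are about.

\begin{theorem}\label{thm:exist}
Suppose that the problem is well posed, and let $y\in\Ko$.
\begin{enumerate}
\item There is a unique optimal pair $(\hvp,\hc)$, and $\hY=\hvp S$ stays in $\Ko$.
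\item The derivative $v_0(y)$ exists, and $v_i(y)$ exists whenever $y_i\ne0$.
\item There is a shadow price of the form $Z/Z^0$, where $Z$ is a martingale with positive components. Every shadow price satisfies
\begin{equation}\label{eq:mrs}
\tS^i_t=S^i_t\,v_i(\hY_t)/v_0(\hY_t)
\end{equation}
at all times at which $v_i(\hY_t)$ exists.
\item $v(y)=\inf\{u(\tS):\tS\text{ is consistent and complete}\}$.
\end{enumerate}
\end{theorem}

Call stock $j$ \textbf{idle} if there is a position $y\in\Ko$ with $y_j=0$ whose optimal plan has $\hvp^j\equiv0$.

\begin{theorem}\label{thm:unique}\leavevmode
\begin{enumerate}
\item Suppose that the problem is well posed and stock $j$ is not idle. Then $v_j$ exists and is continuous on all of $\Ko$. For each $y\in\Ko$, all shadow prices have the same $j$th component.
\item Fix all parameters except $\mu_j$. There are at most countably many values of $\mu_j$ for which the problem is well posed and stock $j$ is idle.
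\item Fix all parameters except $\mu$. For Lebesgue-almost every $\mu\in\R^d$ for which the problem is well posed, no stock is idle. For such $\mu$ we have $v\in C^1(\Ko)$, and every $y\in\Ko$ has exactly one shadow price.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:complete}
Suppose that the problem is well posed, and let $\tS$ be a shadow price for $y\in\Ko$.
\begin{enumerate}
\item The volatility matrix of $\tS$ is invertible at almost every time at which all $d+1$ components of $\hY$ are nonzero.
\item If no stock is idle, it is also invertible at almost every time at which at most two components of $\hY$ are nonzero.
\end{enumerate}
\end{theorem}

To turn this into conditions on the market, define
\[
g(\pi)=\sum_i\pi^i\mu_i-\frac\gamma2\Big|\sum_i\pi^i\sigma_i\Big|^2\qquad(\pi\in\R^{d+1},\ \one\cdot\pi=1).
\]
The maximizer $\pi_M$ of $g$ is the vector of Merton weights, including that of cash. Let $g_i=\max\{g(\pi):\pi^i=0\}$. This is the equivalent safe rate of the frictionless market without asset $i$. The equivalent safe rate $g^*$ of the market with costs is defined by
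\begin{equation}\label{eq:gstar}
v(e_0)=\frac1p\Big(\frac{\delta-pg^*}{\gamma}\Big)^{-\gamma}\quad(p\ne0),\qquad
v(e_0)=\frac1\delta\Big(\log\delta-1+\frac{g^*}\delta\Big)\quad(p=0).
\end{equation}
Each plan gives a lower bound for $g^*$, and $0\le g^*\le g(\pi_M)$.

\begin{corollary}\label{cor:main}
Suppose that the problem is well posed. In each of the following cases, every $y\in\Ko$ has exactly one shadow price, and this price is complete.
\begin{enumerate}
\item $d\le2$ and no stock is idle.
\item $g^*>g_0$, and each stock $j$ either satisfies $g^*>g_j$, or has $\mu_j\neq0$ and is uncorrelated with the other stocks.
\item All $d+1$ Merton weights are nonzero, and $\max_i(a_i-b_i)$ is below a positive threshold that depends only on $\mu,\sigma,p,\delta$.
\item The stocks are uncorrelated, their drifts are nonzero, and $g_0<0$.
\end{enumerate}
\end{corollary}

Case (4) does not restrict the spreads. For identical uncorrelated stocks, $g_0<0$ says that the Merton investor keeps more than half of her wealth in cash.

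\begin{remark}
Some exceptional drifts must be excluded. Let stock $j$ be uncorrelated with the others, with $\mu_j=0$ and $y_j=0$. Take the martingale $Z$ of the market without stock $j$. Let $M$ be any martingale in the filtration of $S^j$ with $b_jS^j\le M\le a_jS^j$. Then $Z^0M$ is a martingale, and the duality argument in Subsection \ref{sub:proof1} shows that $\tS^j=M$ extends $Z/Z^0$ to a shadow price. One may choose $M=\beta S^j$ for any $\beta\in[b_j,a_j]$. One may also choose $M_t=S^j_t/S^j_{t\wedge\tau}$, where $\tau$ is the exit time of $S^j$ from $(1/a_j,1/b_j)$. This last shadow price is incomplete.
\end{remark}

\begin{remark}\label{rem:open}
When no stock is idle, Theorem \ref{thm:complete} leaves out only the times at which between $3$ and $d$ accounts are nonempty. We do not know whether the volatility matrix can be singular on a non-null set of such times.
\end{remark}

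\section{Main ideas behind the proofs}
This section is informal, and nothing in it is used later.

Each supergradient of $v$ at $y$ starts a martingale $Z$ that remains a discounted supergradient along the optimal path. Non-uniqueness therefore comes from kinks of $v$. Start at the position where the ratio of the two one-sided derivatives in $y_j$ is largest. The ratio of the two corresponding martingales cannot increase, so it is constant. The kink persists forever, and this forces the investor never to hold stock $j$. Her marginal utility $Z^0$ is then that of a market without stock $j$, and it does not depend on $\mu_j$. But $\E[Z^0_tS^j_t]$ must stay between two positive constants, so a given position is compatible with only one value of $\mu_j$. Since the optimal path spreads over a set of positive measure, there is room for only countably many values.

For completeness, use the coordinates $x_i=\log|y_i/y_0|$, and let $f(x)$ be the logarithm of the cash equivalent of the position. Then $\nabla f$ is the vector of portfolio weights at shadow prices, and completeness amounts to $\det D^2f\ne0$. In the no-trade region $f$ is analytic, so the danger is that the determinant vanishes on an open set. In that case $\nabla f$ is constant along straight lines. Along such a line the quoted prices move while the shadow prices stand still. Some shadow price therefore reaches its bid or ask at a nonzero speed, which is incompatible with smooth fit. The lines themselves exhibit a smooth piece of the free boundary, so no regularity theory at corners is needed.

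\section{Optimal plans and shadow prices}
From now on the problem is well posed, and $C$ denotes a constant that may change from line to line.

\subsection{The value function}
The function $v$ is concave, and $v(y+k)\ge v(y)$ for $k\in K$. For $x>0$ we have $v(xy)=x^pv(y)$, or $v(xy)=v(y)+\delta^{-1}\log x$ if $p=0$. From $y\in\Ko$ one can liquidate and consume at a deterministic rate $c^\circ_t=\Liq(y)\beta e^{-\beta t}$, which has finite utility for small $\beta>0$. So $v$ is finite and continuous on $\Ko$.

Put $V(x)=v(xe_0)$. By \eqref{eq:gstar}, $V'(x)=(\kappa x)^{-\gamma}$ with $\kappa=(\delta-pg^*)/\gamma>0$. The \textbf{cash equivalent} $H=V^{-1}\circ v$ is quasi-concave and homogeneous of degree one, hence concave, and $H(e_0)=1$. For $y\in\Ko$, each $q$ in the superdifferential $\partial v(y)$ lies in $K^*\setminus\{0\}$, so its components are positive. It satisfies Euler's relation
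\begin{equation}\label{eq:euler}
q\cdot y=pv(y)\quad(p\ne0),\qquad q\cdot y=1/\delta\quad(p=0).
\end{equation}

We use two elementary dynamic programming inequalities (compare \cite[Chapter 4]{KS09}). Let $\rho\le\tau$ be bounded stopping times, and let a plan start at time $\rho$ from an $\sF_\rho$-measurable position $\zeta\in K$. Then
\begin{align}
\E_\rho\int_\rho^\infty e^{-\delta s}U(c_s)\,ds&\le e^{-\delta\rho}v(\zeta),\label{eq:dp1}\\
\E_\rho\Big[\int_\rho^\tau e^{-\delta s}U(c_s)\,ds+e^{-\delta\tau}v(Y_\tau)\Big]&\le e^{-\delta\rho}v(\zeta).\label{eq:dp2}
\end{align}
In \eqref{eq:dp2} we assume that $Y_\tau\in\Ko$ and that both terms are integrable. The first inequality holds because, conditionally on $\sF_\rho$, the plan is a plan in a fresh copy of the market. The second follows from the first by pasting. At time $\tau$, trade to a rational position $y'$ with $Y_\tau-y'\in K$ and $v(y')\ge v(Y_\tau)-\eps$, and continue $\eps$-optimally.

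Define
\[
\sL\phi=\tfrac12\sum_{i,k}y_iy_k\,(\sigma_i\cdot\sigma_k)\,\phi_{ik}+\sum_i\mu_iy_i\phi_i-\delta\phi+\tU(\phi_0).
\]
Apply \eqref{eq:dp2} and It\^o's formula to plans that do not trade and consume at a constant rate for a short time. This gives the supersolution property
\begin{equation}\label{eq:super}
\sL\phi(y)\le0\quad\text{whenever $\phi\in C^2$ touches $v$ from below at $y\in\Ko$.}
\end{equation}
Let $\Theta(z)=g^*+\kappa\int_1^zs^{-1/\gamma}\,ds$. A direct computation gives
\begin{equation}\label{eq:Theta}
\delta V(x)-\tU(zV'(x))=xV'(x)\,\Theta(z).
\end{equation}
So if $\psi>0$ is homogeneous of degree one and $\pi^i=y_i\psi_i/\psi$, then
\begin{equation}\label{eq:LH}
\frac{\sL(V\circ\psi)}{\psi V'(\psi)}=g(\pi)+\frac1{2\psi}\sum_{i,k}y_iy_k(\sigma_i\cdot\sigma_k)\psi_{ik}-\Theta(\psi_0).
\end{equation}

On each finite horizon, let $\PP^*$ be the martingale measure of $S$, and let $M^*$ be its density process.

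\begin{lemma}\label{lem:H}
We have $\Liq\le H\le C\Liq$ on $K$. In particular, $H$ is continuous on $K$.
\end{lemma}

\begin{proof}
The first inequality follows by liquidating. For the second, put $x=\Liq(y)$ and choose $q\in K^*$ with $q_0=1$ and $q\cdot y=x$. Every plan from $y$ satisfies
\[
G_t:=x+\sum_{i\ge1}\int_0^tq_i\vp^i\,dS^i\ \ge\ q\cdot Y_t+\int_0^tc_s\,ds,\qquad q\cdot Y_t\ge0 .
\]
So $c$ can be financed in Merton's market from the wealth $x$. For $p\le0$ Merton's value has the form $V(Cx)$, and we are done.

Let $0<p<p'<1$, and put $\Xi=\sup_{t\le1}G_t+\langle G\rangle_1^{1/2}$. The process $G$ is a nonnegative local martingale under $\PP^*$. The maximal and Burkholder--Davis--Gundy inequalities give $\E^*\Xi^{p'}\le Cx^{p'}$, and H\"older's inequality gives $\E\,\Xi^p\le Cx^p$. Since $\sigma$ is invertible, $\int_0^1(c_t+|Y_t|)\,dt\le C\Xi$. Also $v\le C|\cdot|^p$ on $K$, because any position $y'$ can be bought with $C|y'|$ in cash. Apply \eqref{eq:dp1} at time $t$ and average over $t\in[0,1]$:
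\[
\sU(c)\le C\,\E\int_0^1(c_t^p+|Y_t|^p)\,dt\le Cx^p.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:opt}
Each $y\in\Ko$ has an optimal plan, and the optimal consumption $\hc$ is unique and positive. For every optimal plan,
\begin{equation}\label{eq:bellman}
e^{-\delta t}v(\hY_t)=\E_t\int_t^\infty e^{-\delta s}U(\hc_s)\,ds,\qquad t\ge0,
\end{equation}
and the process $\hH=H(\hY)$ is continuous and strictly positive.
\end{lemma}

\begin{proof}
For any plan, the process
\[
\one\cdot Y+\int c\,dt+\sum_{i\ge1}\int S^i\big((a_i-1)\,dL^{i,+}+(1-b_i)\,dL^{i,-}\big)
\]
is a local $\PP^*$-martingale, and each of its terms is nonnegative. So $\int_0^Tc\,dt$ and $\int_{[0,T]}S^i\,dL^{i,\pm}$ are bounded in $L^1(\PP^*)$ for each $T$.

Take a maximizing sequence. Use Koml\'os' theorem, its version for increasing processes \cite[Lemma 3.5]{Kab99}, and a diagonal argument. After passing to convex combinations, $c^n\to\hc$ almost everywhere, and the measures $S^i\,dL^{n,i,\pm}$ converge vaguely, almost surely, to those of adapted increasing processes. The stock holdings converge at the continuity points of the limit. By Fatou's lemma, the cash of the limiting plan is at least the upper limit of the cash holdings there. The limit is therefore solvent, at all times by right-continuity.

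The limit is optimal once we know that the functions $U(c^n)^+$ are uniformly integrable for $e^{-\delta t}dt\otimes d\PP$. For $p>0$ we use an argument from \cite{KS03}. If uniform integrability failed, there would be $\eps>0$, disjoint sets $A_k$ and indices $n_k$ such that $U(c^{n_k})$ has integral at least $\eps$ over $A_k$. The average of the first $N$ of these plans would have utility at least $\eps N^{1-p}$, contradicting well-posedness. For $p=0$, bound $\log^+c$ by $c^{p'}/p'$, where $p'>0$ is so small that Merton's problem with exponent $p'$ has a finite value. For $p<0$ there is nothing to prove.

Strict concavity makes $\hc$ unique. Mixing with $c^\circ$ and using $U'(0+)=\infty$ shows that $\hc>0$ almost everywhere. In \eqref{eq:bellman}, the inequality ``$\ge$'' is \eqref{eq:dp1}. Together with Lemma \ref{lem:H}, it shows that $\hY_t\in\Ko$ almost surely for each $t$. A strict inequality would then allow an improvement by pasting. So \eqref{eq:bellman} holds for each $t$, and by right-continuity for all $t$ at once. Its right-hand side is continuous and finite. For $p>0$ it is a supermartingale that is positive at each fixed time, so it never reaches zero. The last claim follows.
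\end{proof}

\subsection{Supporting martingales}
Fix $y\in\Ko$ and an optimal plan. A continuous local martingale $Z$ in $\R^{d+1}$ \textbf{supports} the plan if $Z_0\in\partial v(y)$ and
\[
Z_t\in D_t:=e^{-\delta t}S_t\,\partial v(\hY_t)\quad\text{for all }t\ge0 .
\]

\begin{proposition}\label{pro:select}
For each $q\in\partial v(y)$ there is a supporting $Z$ with $Z_0=q$.
\end{proposition}

\begin{proof}
Since $q\in K^*$, we have $q\cdot(\hY_0-y)\le0$. Since $v(\hY_0)=v(y)$, concavity gives the opposite inequality. Hence
\begin{equation}\label{eq:time0}
q\cdot(\hY_0-y)=0\quad\text{and}\quad q\in\partial v(\hY_0).
\end{equation}
The process $\one\cdot\hY$ has no upward jumps, and $|\cdot|\le C\,\one\cdot(\cdot)$ on $K$. By Lemmas \ref{lem:H} and \ref{lem:opt}, there are bounded stopping times $0=\tau_0\le\tau_1\le\dots\uparrow\infty$ such that, on $[0,\tau_n]$, the processes $S^i$ are bounded and $\hY$ stays in a compact subset of $\Ko$.

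Let $\rho\le\tau\le\tau_n$ be stopping times, and let $z\in D_\rho$ be $\sF_\rho$-measurable. We claim that $z=\E_\rho z'$ for some $\sF_\tau$-measurable $z'\in D_\tau$. Take a bounded $\sF_\rho$-measurable vector $\zeta$. For small $\eps>0$, the holdings $\hvp+\eps\zeta$ are solvent on $[\rho,\tau]$. By \eqref{eq:dp2}, \eqref{eq:bellman} and concavity,
\[
\E\big[e^{-\delta\tau}\big(v(\hY_\tau+\eps\zeta S_\tau)-v(\hY_\tau)\big)\big]
\le\E\big[e^{-\delta\rho}\big(v(\hY_\rho+\eps\zeta S_\rho)-v(\hY_\rho)\big)\big]\le\eps\,\E[\zeta\cdot z].
\]
Divide by $\eps$ and let $\eps\downarrow0$. This gives $\E[\min_{z'\in D_\tau}\zeta\cdot z']\le\E[\zeta\cdot z]$, and the inequality extends to $\zeta\in L^2(\sF_\rho)$. The conditional expectations $\E_\rho z'$ of measurable selections of $D_\tau$ form a convex, weakly compact subset of $L^2(\sF_\rho)$. We have shown that $z$ cannot be separated from this set, which proves the claim.

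Suppose that $Z$ has been constructed up to $\tau_n$. For each $m$, consider the stopping times $\rho_k=(\tau_n\vee k2^{-m})\wedge\tau_{n+1}$, $k\ge0$. By the claim, there is a selection $z'$ of $D_{\tau_{n+1}}$ with $\E_{\tau_n}z'=Z_{\tau_n}$ and $\E_{\rho_k}z'\in D_{\rho_k}$ for all $k$. The sets of such $z'$ are weakly compact and decrease with $m$, so they have a common element. Its conditional expectations extend $Z$ continuously to $[\tau_n,\tau_{n+1}]$. The inclusion $Z_t\in D_t$ holds at all times because $\hY$ is right-continuous and $\partial v$ has a closed graph.
\end{proof}

For a supporting $Z$, put
\[
Q_t=e^{\delta t}Z_t/S_t\in\partial v(\hY_t),\qquad h_t=Q_t/V'(\hH_t)\in\partial H(\hY_t),\qquad \pi_t=h_t\hY_t/\hH_t .
\]
The processes $Q$ and $h$ are continuous. Homogeneity gives $\one\cdot\pi=1$ and $h^0\ge H(e_0)=1$.

\begin{proposition}\label{pro:support}
Every supporting $Z$ has the following properties.
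\begin{enumerate}
\item $Z^0_t=e^{-\delta t}U'(\hc_t)$ at almost every time, and $Z_t\cdot\hvp_t=\E_t\int_t^\infty Z^0_s\hc_s\,ds$. Stock $i$ is bought only when $Q^i=a_iQ^0$, and sold only when $Q^i=b_iQ^0$.
\item $\vol(\log\hH)=\sum_i\pi^i\sigma_i$, and $g(\pi_t)\ge g^*$ for all $t$.
\item $\hY/\hH$ stays in a compact set $\mathcal K\subset\Ko$ that does not depend on $y$. For each $T$, $\sup_{t\le T}|Z_t|$ has moments of all orders. In particular, $Z$ is a martingale.
\end{enumerate}
\end{proposition}

\begin{proof}
(1) Give the investor an extra amount $\eps$ of cash at time $t$, and let her consume it at a constant rate during $[t,t+s]$. By \eqref{eq:dp1} and \eqref{eq:bellman},
\[
\E_t\int_t^{t+s}e^{-\delta t'}\big(U(\hc_{t'}+\eps/s)-U(\hc_{t'})\big)\,dt'\le\eps Z^0_t .
\]
Divide by $\eps$, and let $\eps\downarrow0$ and then $s\downarrow0$. Fatou's lemma gives $e^{-\delta t}U'(\hc_t)\le Z^0_t$ at almost every time.

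By \eqref{eq:euler} and \eqref{eq:bellman}, $Z_t\cdot\hvp_t=\E_t\int_t^\infty e^{-\delta s}U'(\hc_s)\hc_s\,ds$. Integrate by parts on the left and compare the finite-variation parts:
\[
Z^0\hc\,dt+\sum_{i\ge1}\big((a_iS^iZ^0-Z^i)\,dL^{i,+}+(Z^i-b_iS^iZ^0)\,dL^{i,-}\big)=e^{-\delta t}U'(\hc)\hc\,dt .
\]
The measures in the sum are nonnegative. So they vanish, and $Z^0=e^{-\delta t}U'(\hc)$. Trades at time zero are covered by \eqref{eq:time0}.

(2) Concavity gives $\hH_t-\hH_s\le h_s\cdot(\hY_t-\hY_s)$. Passing to the limit in Riemann sums, we see that $\int h\cdot d\hY-\hH$ is nondecreasing. By (1), trades do not contribute to this integral. Hence
\[
\frac{d\hH}{\hH}=\sum_i\pi^i(\mu_i\,dt+\sigma_i\cdot dB)-\frac{h^0\hc}{\hH}\,dt-dR
\]
for a continuous nondecreasing $R$. By \eqref{eq:bellman}, $e^{-\delta t}V(\hH_t)+\int_0^te^{-\delta s}U(\hc_s)\,ds$ is a martingale. It\^o's formula and \eqref{eq:Theta} give $dR=(g(\pi)-\Theta(h^0))\,dt$. Thus $g(\pi)\ge\Theta(h^0)\ge g^*$ at almost every time, and at all times by right-continuity.

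(3) By (2), $\pi$ is bounded. The components of $h$ are bounded away from zero, so $|\hY|\le C\hH$. The set $\mathcal K=\{y'\in K:H(y')=1,\ |y'|\le C\}$ is a compact subset of $\Ko$ by Lemma \ref{lem:H}. Therefore $h$ is bounded, and so are $\hc/\hH=\kappa(h^0)^{-1/\gamma}$ and $dR/dt$. Thus $\log\hH$ is an It\^o process with bounded coefficients. Finally, $0<Z^i\le CS^i\hH^{-\gamma}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:exist}}\label{sub:proof1}
Fix $q\in\partial v(y)$ and a supporting $Z$ with $Z_0=q$. Proposition \ref{pro:support}(1) and \eqref{eq:time0} give $\E\int_0^\infty Z^0\hc\,dt=q\cdot y$. By concavity, every consumption rate $c$ satisfies
\begin{equation}\label{eq:dual}
\sU(c)\le v(y)+\E\int_0^\infty Z^0_tc_t\,dt-q\cdot y .
\end{equation}

\emph{Part (1).} We recover the positions from the volatility of the continuation value, an idea used for two stocks in \cite{JKO26}. Let $\vp'$ be the holdings of another optimal plan, and put $Y'=\vp'S$. This plan also consumes $\hc$, so $v(Y')=v(\hY)$ by \eqref{eq:bellman}. The process $Z\cdot\vp'+\int Z^0\hc\,dt$ is a supermartingale with initial value at most $q\cdot y$, and $Z\cdot\vp'\ge0$. It dominates the martingale $\E_t\int_0^\infty Z^0\hc\,ds$, whose mean is $q\cdot y$, so the two are equal. Hence $Q\cdot Y'=Q\cdot\hY$, and $Z$ supports the second plan too. Proposition \ref{pro:support}(2) gives $\sum_ih^i(Y'^i-\hY^i)\sigma_i=0$ at almost every time. So the stock positions agree, and then the cash positions agree as well.

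\emph{Part (2).} Let $Z'$ be a supporting martingale that starts at $q'\in\partial v(y)$. Proposition \ref{pro:support}(1),(2) and right-continuity give
\begin{equation}\label{eq:agree}
Z'^0=Z^0,\qquad (Z'^i-Z^i)\,\hvp^i=0\quad\text{at all times}.
\end{equation}
Thus $q'_0=q_0$. Suppose that $y_i\ne0$. Then either $\hvp^i_0\neq0$, or stock $i$ is traded at time zero. In the first case $q'_i=q_i$ by \eqref{eq:agree}, and in the second by Proposition \ref{pro:support}(1).

\emph{Part (3).} The price $Z/Z^0$ is consistent. If $W\ge0$ is the wealth of a frictionless strategy at this price, then $Z^0W+\int Z^0c\,dt$ is a nonnegative local martingale. So $\E\int_0^\infty Z^0c\,dt\le q\cdot y$, and \eqref{eq:dual} shows that $Z/Z^0$ is a shadow price.

Now let $\tS$ be any shadow price. Fix $t$ and put $\tilde q=\tS_t/S_t$. Almost surely, no rational $y'\in\Ko$ satisfies both $\tilde q\cdot y'<\tilde q\cdot\hY_t$ and $v(y')>v(\hY_t)$. Otherwise the frictionless investor could follow the optimal plan until $t$, switch to $y'$ on an event of positive probability, and continue with the optimal plan from $y'$. She would obtain more than $v(y)$. By continuity and homogeneity,
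\[
H(y')\le\hH_t\,\frac{\tilde q\cdot y'}{\tilde q\cdot\hY_t}\quad\text{for all }y'\in K .
\]
So a positive multiple of $\tilde q$ lies in $\partial v(\hY_t)$. By right-continuity this holds for all $t$ at once, which proves \eqref{eq:mrs}.

\emph{Part (4).} We perturb $Z$ in the manner of Kramkov and Pulido \cite{KP19}. Put $Z^\eps=Z+\eps M^*S$ and $\tS^\eps=Z^\eps/Z^{\eps,0}$. This price is consistent. The argument of part (3), together with $Z^0\le Z^{\eps,0}$, gives $u(\tS^\eps)\le v(y)+\eps\,\one\cdot y$.

The volatility matrix of $\tS^\eps$ is invertible exactly when the $(d+1)\times(d+1)$ matrix with rows $(Z^{\eps,i},\vol(Z^{\eps,i}))$ is invertible. For fixed $(t,\omega)$, the determinant of the latter is a polynomial in $\eps$. Its leading coefficient is nonzero because $\sigma$ is invertible. By Fubini's theorem, $\tS^\eps$ is complete for almost every $\eps>0$. \qed

\section{Uniqueness of the shadow price}

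\subsection{Where the optimal position spends its time}
We need a qualitative form of Krylov's estimate \cite[Chapter 2]{Kry80} that allows an arbitrary finite-variation part.

\begin{lemma}\label{lem:krylov}
Let $X$ be a semimartingale in $\R^n$, and let $N\subset\R^n$ be a Lebesgue-null Borel set. At almost every time at which $X\in N$, the matrix $\vol(X)$ has rank less than $n$.
\end{lemma}

\begin{proof}
We may assume that $N$ is bounded. Let $G\supset N$ be bounded and open, and let $\varrho$ be the radius of the ball with the same volume as $G$. By the theorems of Brenier and McCann \cite{Bre91,McC97}, there is a convex, $\varrho$-Lipschitz function $\phi$ on $\R^n$ whose Alexandrov Hessian has determinant one almost everywhere in $G$. Let $m_\eps$ be a mollifier and put $a=\vol(X)\vol(X)^\top$. The inequality of arithmetic and geometric means gives
\[
\tr\big(a\,D^2(\phi*m_\eps)\big)\ge n(\det a)^{1/n}\,(\one_G*m_\eps).
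\]
Let $\tau$ be a bounded stopping time before which the martingale part of $X$ and the variation of the remaining part are bounded. Apply It\^o's formula to $(\phi*m_\eps)(X)$ on $[0,\tau)$. The jump terms are nonnegative by convexity. Letting $\eps\downarrow0$, we get
\[
\E\int_0^\tau(\det a_t)^{1/n}\one_G(X_t)\,dt\le C\varrho ,
\]
with $C$ independent of $G$. Since $\varrho$ can be made arbitrarily small, the lemma follows.
\end{proof}

For a nonempty set $I\subset\{0,\dots,d\}$, define
\[
\sO_I=\{y\in\Ko:y_i\ne0\text{ exactly for }i\in I\},\qquad W_I=\spn\{\sigma_k-\sigma_i:i,k\in I\}.
\]
We regard $\sO_I$ as an open subset of $\R^I$.

\begin{lemma}\label{lem:strata}\leavevmode
\begin{enumerate}
\item If a Borel cone $N\subset\sO_I$ is Lebesgue-null in $\R^I$, then $\hY\notin N$ at almost every time.
\item Suppose that $v_k$ exists on all of $\Ko$, and let $i\in I$. Then $\vol(\log Q^k)+\gamma\sigma_i\in W_I$ at almost every time at which $\hY\in\sO_I$.
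\end{enumerate}
\end{lemma}

\begin{proof}
Fix $i\in I$. It suffices to consider the times at which $\hY\in\sO_I$, the signs of its components are prescribed, and $|\hvp^l|\ge\eps$ for $l\in I$. At these times $\log|\hY^l|$ equals the semimartingale $\ell^l=\log S^l+\log(|\hvp^l|\vee\eps)$. Put $X=(\ell^l-\ell^i)_{l\in I\setminus\{i\}}$. The rows $\sigma_l-\sigma_i$ of $\vol(X)$ form a basis of $W_I$. A null cone corresponds to a null set of values of $X$, so (1) follows from Lemma \ref{lem:krylov}. (If $|I|=1$, a null cone in $\sO_I$ is empty.)

For (2), note that $v_k$ is homogeneous of degree $-\gamma$. At the times considered, $\log Q^k+\gamma\ell^i$ is therefore a continuous function of $X$. Apply Lemma \ref{lem:krylov} to $(X,\log Q^k+\gamma\ell^i)$ and the graph of this function.
\end{proof}

\subsection{Proof of Theorem \ref{thm:unique}}

\emph{Part (1).} For $y\in\Ko$, put
\[
\lambda(y)=\max\{q_j/q'_j:q,q'\in\partial v(y)\}.
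\]
This function is upper semicontinuous and homogeneous of degree zero. By \eqref{eq:time0}, $\lambda(y)\le\lambda(\hY_0)$. So its supremum $\bar\lambda$ over $\Ko$ is attained at some $y\in\mathcal K$.

Suppose that $\bar\lambda>1$. Then $y_j=0$ by Theorem \ref{thm:exist}(2). Choose $q,q'\in\partial v(y)$ with $q_j=\bar\lambda q'_j$, and let $Z,Z'$ be supporting martingales that start at $q,q'$. By the definition of $\bar\lambda$, the martingale $\bar\lambda Z'^j-Z^j$ is nonnegative. It starts at zero, so it vanishes identically. Thus $Z^j\ne Z'^j$ at all times, and \eqref{eq:agree} forces $\hvp^j\equiv0$. So stock $j$ is idle.

If stock $j$ is not idle, we conclude that $\bar\lambda=1$. Then $v_j$ exists everywhere in $\Ko$. It is continuous because $\partial v$ is locally bounded and has a closed graph. Formula \eqref{eq:mrs} determines $\tS^j$.

\emph{Part (2).} For $y\in\Ko$ with $y_j=0$, let $v^{(j)}(y)$ be the supremum of $\sU(c)$ over the plans that never trade stock $j$. This restricted problem does not depend on $\mu_j$. For each $\mu_j$ that makes the original problem well posed, put
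\[
A(\mu_j)=\{y\in\Ko:y_j=0,\ v(y)=v^{(j)}(y)\}.
\]
Both functions are finite and concave, so this cone is relatively closed. The existence proof in Lemma \ref{lem:opt} applies to the restricted problem. By uniqueness, $A(\mu_j)$ is exactly the set of positions with $y_j=0$ whose optimal plan has $\hvp^j\equiv0$. So it is nonempty if and only if stock $j$ is idle.

\smallskip
\noindent\textbf{Claim 1:} \emph{The sets $A(\mu_j)$ are pairwise disjoint.}
Since $Z^j$ is a martingale and $Z/Z^0$ is consistent,
\begin{equation}\label{eq:band}
q_j/a_j\le\E[Z^0_tS^j_t]\le q_j/b_j\quad\text{for all }t .
\end{equation}
If $y\in A(\mu_j)$, then $\hc$ is the unique optimal consumption of the restricted problem from $y$. So if $y\in A(\mu_j)\cap A(\mu'_j)$, the process $Z^0$ is the same for both drifts. The two versions of $\E[Z^0_tS^j_t]$ differ by the factor $e^{(\mu_j-\mu_j')t}$, and \eqref{eq:band} gives $\mu_j=\mu_j'$.

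\smallskip
\noindent\textbf{Claim 2:} \emph{If $A(\mu_j)$ is nonempty, it has positive Lebesgue measure in some $\sO_I$.}
Start from $y\in A(\mu_j)$. Combine \eqref{eq:bellman} with \eqref{eq:dp1} for the restricted problem. This gives $v(\hY_t)\le v^{(j)}(\hY_t)$, so $\hY$ stays in $A(\mu_j)$. The claim now follows from Lemma \ref{lem:strata}(1).

\smallskip
The finitely many sets $\sO_I$ do not depend on $\mu_j$. Each of them contains at most countably many disjoint sets of positive measure. This proves (2).

\emph{Part (3).} By (1), (2) and Fubini's theorem, it remains to show that the set of $\mu$ for which the problem is well posed and stock $j$ is idle is Borel. Realize all drifts on a single price process by Girsanov's theorem, with density processes $M^\mu$. The plans then do not depend on $\mu$, and the utility is $\int_0^\infty e^{-\delta t}\E[M^\mu_tU(c_t)]\,dt$. By concavity, it suffices to maximize over rates of the form $(1-\eps)c+\eps c^\circ$. For these, $U(c_t)$ has a deterministic lower bound that is integrable against $e^{-\delta t}dt$. By Fatou's lemma, $v(y)$ and $v^{(j)}(y)$ are lower semicontinuous in $\mu$.

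Cover $\Ko\cap\{y_j=0\}$ by countably many closed balls of this hyperplane contained in $\Ko$. Stock $j$ is idle if and only if, for one of these balls, the infimum of $v-v^{(j)}$ over its rational points is zero. This is a Borel condition on $\mu$, and so is $v(e_0)<\infty$. \qed

\section{Completeness of the shadow market}

\subsection{Second derivatives along the optimal path}
By Theorem \ref{thm:exist}(2), the restriction of $v$ to $\sO_I$ is $C^1$. By Alexandrov's theorem, its gradient is differentiable outside a null cone, with a symmetric, negative semidefinite derivative $(v_{ik})_{i,k\in I}$. Only these second derivatives enter $\sL v$ on $\sO_I$. By Lemma \ref{lem:strata}(1), they exist at $\hY_t$ at almost every time.

\begin{lemma}\label{lem:ito}
At almost every time at which $\hY\in\sO_I$,
\[
\vol(Q^k)=\sum_{i\in I}v_{ki}(\hY)\,\hY^i\sigma_i\quad(k\in I),\qquad \sL v(\hY)=0 .
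\]
\end{lemma}

\begin{proof}
Write $\Delta X=X_{t+\eps}-X_t$. The symbol $o$ refers to convergence in measure on $[0,T]\times\Omega$ as $\eps\downarrow0$. Let $X$ be a semimartingale with $\vol(X)=\beta$. At almost every time, $\eps^{-1}\int_t^{t+\eps}|\beta_s-\beta_t|^2ds\to0$, and the finite-variation part of $X$ has variation $O(\eps)$ on $[t,t+\eps]$. Hence
\begin{equation}\label{eq:blow}
\sup_{s\le\eps}\big|X_{t+s}-X_t-\beta_t\cdot(B_{t+s}-B_t)\big|=o(\sqrt\eps).
\end{equation}
Let $E=\{\hY\in\sO_I\}$. Translations are continuous in $L^1$, so the set of $(t,\omega)\in E$ with $(t+\eps,\omega)\notin E$ has measure tending to zero. On $E$ we therefore have
\[
\Delta Q^k=\sum_{i\in I}v_{ki}\,\Delta\hY^i+o(\sqrt\eps),\qquad k\in I .
\]
The vector $\Delta B/\sqrt\eps$ is standard normal and independent of $\sF_t$. Comparison with \eqref{eq:blow} gives the first formula.

For the second, \eqref{eq:bellman} and Proposition \ref{pro:support} give
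\[
Q\cdot d\hY-dv(\hY)=F\,dt,\qquad F=\sum_i\mu_iQ^i\hY^i-\delta v(\hY)+\tU(Q^0).
\]
Thus
\begin{equation}\label{eq:second}
\eps F_t+o(\eps)=\int_t^{t+\eps}(Q_s-Q_t)\cdot d\hY_s-\big(\Delta v(\hY)-Q_t\cdot\Delta\hY\big).
\end{equation}
On $E$, the first formula shows that the matrix
\[
\Gamma=\sum_k\vol(Q^k)\otimes\vol(\hY^k)=\sum_{i,k\in I}v_{ik}\hY^i\hY^k\,\sigma_i\otimes\sigma_k
\]
is symmetric. In the integral in \eqref{eq:second}, the finite-variation part of $\hY$ contributes $o(\eps)$. Freezing both volatilities at time $t$ changes the rest by a stochastic integral with quadratic variation $o(\eps^2)$. So the integral equals $\frac12(\Delta B^\top\Gamma_t\Delta B-\eps\tr\Gamma_t)+o(\eps)$. By Taylor's formula within $\sO_I$, the last bracket in \eqref{eq:second} equals $\frac12\Delta B^\top\Gamma_t\Delta B+o(\eps)$. Hence $F=-\frac12\tr\Gamma$ on $E$, which says that $\sL v(\hY)=0$.
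\end{proof}

\subsection{The no-trade region}
Write $\sO=\sO_{\{0,\dots,d\}}$, and define the open cone
\[
\sN=\{y\in\sO:\nabla v(y)\cdot r<0\text{ for all }r\in\sR\}.
\]

\begin{lemma}\label{lem:inside}
At almost every time at which $\hY\in\sO$, we have $\hY\in\sN$.
\end{lemma}

\begin{proof}
Set $v=-\infty$ outside $K$. Suppose that the optimal plan from $y$ makes no trade at time zero. We claim that
\begin{equation}\label{eq:strict}
v(y+sr)<v(y)\quad\text{for all }s>0,\ r\in\sR .
\end{equation}
Otherwise, trading to $y+sr$ and continuing optimally would also be optimal. The position of that plan at time zero lies in $y+sr-K$. This set does not contain $y$, because $\Liq(r)<0$. So uniqueness would fail.

Fix $t$. By \eqref{eq:bellman}, conditionally on $\sF_t$ the remainder of the optimal plan is an optimal plan from $\hY_t$. It makes no initial trade. So $\hY_t$ satisfies \eqref{eq:strict} almost surely.

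Fix $r$, and consider the Borel cone of those $y\in\sO$ that satisfy \eqref{eq:strict} and $\nabla v(y)\cdot r=0$. The function $v$ is concave and nonincreasing in the direction $r$. So this cone meets each line parallel to $r$ at most once, and it is null. Apply Lemma \ref{lem:strata}(1).
\end{proof}

Fix an open orthant. Parametrize its rays by $x\in\R^d$, letting $y(x)$ be the point of the orthant with $|y_0|=1$ and $|y_i|=e^{x_i}$. We identify $\sO$ and $\sN$ with the corresponding sets of $x$. Define
\[
f(x)=\log H(y(x)),\qquad \eta_i(x)=\log\frac{v_i}{v_0}(y(x)).
\]
The weights $\pi^i=y_iH_i/H$ are nonzero. They satisfy $(\pi^1,\dots,\pi^d)=\nabla f$ and $\pi^0=1-\sum_{i\ge1}\pi^i$. Moreover,
\begin{equation}\label{eq:eta}
\eta_i(x)=\log|\pi^i/\pi^0|-x_i .
\end{equation}
A point of $\sO$ lies in $\sN$ exactly when $\eta$ lies in the open box $\prod_i(\log b_i,\log a_i)$.

\begin{lemma}\label{lem:analytic}
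On $\sN$, the function $v$ is real-analytic and $\sL v=0$. The Hessian $D^2f$ is bounded on the intersection of $\sN$ with any compact subset of $\sO$.
\end{lemma}

\begin{proof}
Start from $y\in\sN$. By Proposition \ref{pro:support}(1), there is no trade for a positive time, and $\hc=(Q^0)^{-1/\gamma}$ is continuous. It\^o's formula and \eqref{eq:bellman} show that $v$ is a viscosity solution of $\sL v=0$ on $\sN$.

Put $w(x)=v(y(x))$, and use \eqref{eq:euler} to express $v_0$ through $w$ and $\nabla w$. The equation becomes
\[
\tr(\sigma\sigma^\top D^2w)=\Phi(w,\nabla w),
\]
where $\Phi$ is analytic on the set where $v_0>0$. Since $w\in C^1$, the right-hand side is a continuous function of $x$. So the equation holds in the sense of distributions \cite{Ish95}. Interior estimates for Poisson's equation and bootstrapping give $w\in C^\infty$, and smooth solutions of analytic elliptic equations are analytic \cite{Mor58}.

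Concavity of $v$ gives $D^2w\le\diag(\nabla w)$. The right-hand side of the equation is bounded on compact subsets of $\sO$, so $D^2w$ is also bounded from below. The bound on $D^2f$ follows.
\end{proof}

The next proposition is the heart of the proof. Its first step uses the classical fact that a gradient map of constant rank has affine level sets \cite{HN59}. We include the short argument.

\begin{proposition}\label{pro:ruled}
The function $\det D^2f$ does not vanish identically on any nonempty open subset of $\sN$.
\end{proposition}

\begin{proof}
Suppose that it does. On a smaller open set, $D^2f$ has constant rank less than $d$.

\smallskip
\noindent\textbf{Step 1:} \emph{Straight segments.}
By the constant rank theorem, $\nabla f$ maps a small neighborhood onto an analytic submanifold of $\R^d$ of positive codimension. Since $D^2f(x)$ is symmetric, its kernel is the normal space of this manifold at $\nabla f(x)$. The kernel is also the tangent space of the level set of $\nabla f$ through $x$. So this tangent space is constant along the level set, and the level set is locally affine.

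Choose an analytic unit normal field $n$ on the manifold, and put $\xi(x)=n(\nabla f(x))$. Then
\begin{equation}\label{eq:kernel}
D^2f(x)\,\zeta=0\quad\Longrightarrow\quad D\xi(x)\,\zeta=0 .
\end{equation}
Let $\Pi$ be a small open piece of a hyperplane transversal to $\xi$. For $z\in\Pi$, put $X(z,t)=z+t\xi(z)$. For small $t$,
\begin{equation}\label{eq:line}
\nabla f(X(z,t))=\nabla f(z),\qquad \eta(X(z,t))=\eta(z)-t\xi(z),
\end{equation}
where the second identity follows from \eqref{eq:eta}. By analyticity, both identities persist as long as the segment stays in $\sN$.

Let $T(z)\in(0,\infty)$ be the time at which $\eta(z)-t\xi(z)$ leaves the open box. The function $f$ is affine along the segment. By Lemma \ref{lem:H}, the segment cannot approach $\partial K$ in finite time while it remains in $\sN$. Hence $X(z,t)\in\sN$ for $0\le t<T(z)$, and $X(z,T(z))\in\sO\setminus\sN$.

The function $T$ is continuous. So $\Pi$ is covered by the finitely many closed sets on which a given face of the box is reached at time $T$. One of these sets has an interior point. After shrinking $\Pi$, we may assume that the same face is reached for all $z$. Let it correspond to stock $i$ and to the trade $r\in\sR$. Then $\xi_i\neq0$ on $\Pi$, and $T$ is analytic.

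\smallskip
\noindent\textbf{Step 2:} \emph{The map $X$ is a local diffeomorphism at $(z,T(z))$.}
Let $\zeta$ be tangent to $\Pi$, let $s\in\R$, and put $J(t)=\zeta+tD\xi(z)\zeta+s\xi(z)$. This is the image of $(\zeta,s)$ under the differential of $X$ at $(z,t)$. Differentiating \eqref{eq:line} gives
\[
D^2f(X(z,t))\,J(t)=D^2f(z)\,\zeta,\qquad 0\le t<T(z).
\]
Suppose that $J(T(z))=0$. The Hessian is bounded along the segment by Lemma \ref{lem:analytic}, so $D^2f(z)\zeta=0$. By \eqref{eq:kernel}, $J(T(z))=\zeta+s\xi(z)$. Transversality gives $\zeta=0$ and $s=0$.

\smallskip
\noindent\textbf{Step 3:} \emph{Failure of smooth fit.}
Fix $z$, and let $\bar y\in\sO$ be the position that corresponds to $X(z,T(z))$. By Step 2, the endpoints of the nearby segments form an analytic hypersurface. Let $\Sigma$ be the conical hypersurface through $\bar y$ that it generates. The formula
\[
\tilde f(X(z',t))=f(z')+t\,\nabla f(z')\cdot\xi(z')
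\]
continues $f$ analytically across the endpoints. It yields an analytic function $\tilde v$ near $\bar y$. This function equals $v$ on $\Sigma$ and on one side of $\Sigma$, and that side lies in $\sN$. By continuity,
\[
\sL\tilde v(\bar y)=0,\qquad D^2\tilde v(\bar y)\le0 .
\]
The function $\nabla\tilde v\cdot r$ vanishes on $\Sigma$ and is negative on the side just described. By \eqref{eq:line} and $\xi_i\ne0$, its derivative along the segment is nonzero at $\bar y$. Therefore
\[
\nu:=D^2\tilde v(\bar y)\,r\ne0,
\]
and $\nu$ is normal to $\Sigma$. Since the Hessian is negative semidefinite, $\nu\cdot r<0$. Thus $r$ is transversal to $\Sigma$ and points to the side on which $v=\tilde v$.

\smallskip
\noindent\textbf{Step 4:} \emph{The contradiction.}
The other side of $\Sigma$ consists of the points $y-sr$ with $y\in\Sigma$ and small $s>0$. One can trade from $y-sr$ to $y$, so $v(y-sr)\ge v(y)$. Concavity and $\nabla v(y)\cdot r=0$ give the opposite inequality. On this side, therefore, $v$ equals the analytic function $\bar v$ that agrees with $\tilde v$ on $\Sigma$ and is constant in the direction $r$.

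The gradients of $\bar v$ and $\tilde v$ agree on $\Sigma$. So the difference of their Hessians at $\bar y$ is a multiple of $\nu\otimes\nu$. Since $D^2\bar v\,r=0$, we find
\[
D^2\bar v(\bar y)-D^2\tilde v(\bar y)=\frac{\nu\otimes\nu}{|\nu\cdot r|},
\qquad\text{and hence}\qquad
\sL\bar v(\bar y)=\frac1{2|\nu\cdot r|}\Big|\sum_{k\ge1}\bar y_k\nu_k\sigma_k\Big|^2 .
\]
As $\Sigma$ is conical, $\nu\cdot\bar y=0$. All components of $\bar y$ are nonzero and $\nu\ne0$, so $\nu_k\ne0$ for some $k\ge1$. Thus $\sL\bar v(\bar y)>0$. It follows that $\sL v>0$ at nearby points on the second side of $\Sigma$. This contradicts \eqref{eq:super}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:complete}}

\emph{Part (1).} By \eqref{eq:mrs}, all shadow prices coincide while $\hY\in\sO$. By Lemma \ref{lem:krylov}, applied to the components of their differences, their volatilities coincide at almost every such time. So we may take $\tS=Z/Z^0$. By Lemma \ref{lem:inside}, we may assume that $\hY\in\sN$.

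Lemma \ref{lem:ito} and \eqref{eq:eta} show that the volatility matrix of $\tS$ is
\[
\Lambda\,D^2f\,\sigma,\qquad\text{where}\quad\Lambda_{ik}=\frac{\one_{\{i=k\}}}{\pi^i}+\frac1{\pi^0},\qquad \det\Lambda=\prod_{i=0}^d\frac1{\pi^i}\ne0 .
\]
By Lemma \ref{lem:analytic} and Proposition \ref{pro:ruled}, the zero set of $\det D^2f$ in $\sN$ is Lebesgue-null. Lemma \ref{lem:strata}(1) finishes the proof.

\emph{Part (2).} Now $v\in C^1(\Ko)$, and $\tS=Z/Z^0$ is the only shadow price. Put $\tilde\sigma_k=\vol(\log\tS^k)$, so that $\tilde\sigma_0=0$. We must show that $\tilde\sigma_0,\dots,\tilde\sigma_d$ are affinely independent. Consider the times at which $\hY\in\sO_I$, and let $i\in I$. By Lemma \ref{lem:strata}(2),
\[
\tilde\sigma_k-\tilde\sigma_i\in\sigma_k-\sigma_i+W_I\quad\text{for all }k .
\]
The vectors $\sigma_k-\sigma_i$, $k\notin I$, form a basis of $\R^d$ modulo $W_I$. So it is enough to show that the vectors $\tilde\sigma_k-\tilde\sigma_i$, $k\in I$, span $W_I$. This is trivial if $|I|=1$. Let $|I|=2$.

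We first show that, at almost every such time, $Q^i=\beta_iQ^0$ for some $i\in I$. Here $\beta_0=1$ and $\beta_i=b_i$ for $i\ge1$. If $0\in I$, take $i=0$. Otherwise, recall that a function of finite variation has derivative zero almost everywhere on its zero set. So $d\hvp^0/dt=0$. Since $\hc>0$, some stock $i$ is sold at a positive rate. By Proposition \ref{pro:support}(1), $Q^i=b_iQ^0$, and stock $i$ is not bought at the same time. Hence $d\hvp^i/dt\neq0$, and so $i\in I$ at almost every such time.

Fix such an $i$, write $I=\{i,k\}$, and fix the signs of the two accounts. Let $f(x)$ now be the value of $\log H$ at the position with $|y_i|=1$ and $|y_k|=e^x$. Then $\pi^k=f'$ and $\pi^i=1-f'$ are nonzero, and $H_i=|1-f'|e^f$. Lemma \ref{lem:ito} gives
\[
\tilde\sigma_k-\tilde\sigma_i=\frac{f''}{f'(1-f')}\,(\sigma_k-\sigma_i).
\]
By \eqref{eq:LH}, the equation $\sL v(\hY)=0$ from the same lemma reads
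\[
\tfrac12|\sigma_k-\sigma_i|^2f''+\Psi=0,\qquad
\Psi=g(\pi)-\tfrac12|\sigma_k-\sigma_i|^2f'(1-f')-\Theta\big(|1-f'|e^f/\beta_i\big).
\]
So degeneracy can occur only in the set $N=\{x:f''(x)=0,\ \Psi(x)=0\}$. At a point of $N$, the function $\Psi$ is differentiable and
\[
\Psi'=-\Theta'(H_i/\beta_i)\,H_if'/\beta_i\ne0 .
\]
Every point of $N$ is therefore isolated, and $N$ is countable. Lemma \ref{lem:strata}(1) finishes the proof. \qed

\subsection{When no account is empty}
Proposition \ref{pro:support}(2) shows that account $i$ is never empty if $g^*>g_i$. A test based on the performance of a feasible plan also appears, for two stocks, in \cite{JKO26}. For an uncorrelated stock a different argument works at all spreads.

\begin{proposition}\label{pro:indep}
Suppose that $\mu_j\ne0$ and that $\sigma_j\cdot\sigma_i=0$ for all $i\ne j$. Then $\mu_j\hvp^j>0$ at almost every time, from every initial position in $\Ko$.
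\end{proposition}

\begin{proof}
First, stock $j$ is not idle. If $\hvp^j\equiv0$, then Lemma \ref{lem:strata}(2) with $k=0$ gives $\sigma_j\cdot\vol(Z^0)=0$. By the moment bound in Proposition \ref{pro:support}(3), $\E[Z^0_tS^j_t]=q_0e^{\mu_jt}$. This contradicts \eqref{eq:band}. By Theorem \ref{thm:unique}(1), $v_j$ exists on all of $\Ko$.

Put $N=Z^j/S^j=e^{-\delta t}Q^j$. Since $NS^j$ is a martingale, $N$ has drift $-\mu_jN-\sigma_j\cdot\vol(N)$. By Lemmas \ref{lem:ito} and \ref{lem:strata}(2), at almost every time
\[
\sigma_j\cdot\vol(N)=\begin{cases}e^{-\delta t}|\sigma_j|^2\,\hY^jv_{jj}(\hY),&\hY^j\ne0,\\0,&\hY^j=0.\end{cases}
\]

Let $\mu_j>0$, and put $X=a_jZ^0-N\ge0$. Since $v_{jj}\le0$, the drift of $X$ is at least $\mu_jN$ on $\{\hvp^j\le0\}$. The finite-variation process $\chi^n=1\wedge(1-n\hvp^j)^+$ decreases only when stock $j$ is bought, and $X=0$ at those times. So $X\,d\chi^n\ge0$, and
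\[
X_t\chi^n_t-X_s\chi^n_s\ge\int_s^t\chi^n\,dX\qquad(s\le t).
\]
As $n\to\infty$, $\chi^n$ tends to $\chi=\one_{\{\hvp^j\le0\}}$. Pass to the limit, localize, and take expectations using $X\le a_jZ^0$. With $m(t)=\E[X_t\chi_t]$, we obtain
\[
m(t)-m(s)\ \ge\ \mu_j\int_s^t\E[N_{t'}\chi_{t'}]\,dt'\ \ge\ \frac{\mu_jb_j}{a_j}\int_s^tm(t')\,dt' .
\]
But $0\le m\le a_jq_0$. This forces $m\equiv0$, and then $\chi=0$ at almost every time.

For $\mu_j<0$, use $X=N-b_jZ^0$ and $\chi^n=1\wedge(1+n\hvp^j)^+$ in the same way.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:main}]
(1) If $d\le2$, the two parts of Theorem \ref{thm:complete} cover all times. Uniqueness follows from Theorem \ref{thm:unique}(1).

(2) By Propositions \ref{pro:support}(2) and \ref{pro:indep}, $\hY\in\sO$ at almost every time. Formula \eqref{eq:mrs} and continuity give uniqueness, and Theorem \ref{thm:complete}(1) gives completeness.

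(3) Strict concavity gives $g_i<g(\pi_M)$ for every $i$. By (2), it suffices to show that $g^*\to g(\pi_M)$ along any sequence of well-posed problems with $\eps=\max_i(a_i-b_i)\to0$.

Consider the ball $\{y:\one\cdot y=1,\ |y-\pi_M|\le1\}$, which lies in $\Ko$ for small $\eps$. On it, $|H-1|\le C\eps$, because $\Liq(y)\le H(y)\le-\Liq(-y)$. So the function $H(y)+\sqrt\eps\,|y-\pi_M|^2$ attains its minimum $m_\eps\to1$ over the ball at a point $y_\eps\to\pi_M$. Let $\psi_\eps$ be the extension of $m_\eps-\sqrt\eps\,|y-\pi_M|^2$ that is homogeneous of degree one. It touches $H$ from below at $y_\eps$, and it converges to $\one\cdot y$ in $C^2$ near $\pi_M$. The constants $\kappa$ stay bounded. Hence \eqref{eq:super} and \eqref{eq:LH} give $g(\pi_M)\le\liminf g^*$.

(4) This is a special case of (2), since $g^*\ge0$.
\end{proof}

\end{document}
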